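\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MT}{M_{\mathrm{T}}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Age of Information in Broadcast and Unicast Downlinks: A Proof by First Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formula of Tang, Yang, Sadeghi, and Zhou for the average age of information (AoI) under non-preemptive unicast transmission, on which their comparison of broadcast and unicast rests. As in their model, updates form a Poisson process, users have fixed and possibly unequal serving times, and decoding errors are independent. The proof uses the known fact that the average AoI is the mean time until a user decodes an update generated after a fixed instant. We find this mean by counting wasted rounds, without a second-moment calculation. The same method gives exact expressions for preemption in buffer and preemption in serving, with users served in cyclic order. A two-user example shows that the earlier expressions for these two strategies omit a covariance term. Finally, for identical users and no decoding errors, we prove that a unique threshold separates non-preemptive broadcast from non-preemptive unicast.
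\end{abstract}

\begin{IEEEkeywords}
Age of information, round robin, packet management, block errors, Wald's identity.
\end{IEEEkeywords}

\section{Introduction}\label{Sec:Intro}

Remote controllers and connected vehicles act on the last status update that they have decoded. The age of information (AoI) measures how old that update is \cite{Kaul2011,Kaul2012}. When one base station (BS) serves several user equipments (UEs) with short packets, the AoI depends on whether the BS sends one joint packet or one packet per UE. It also depends on decoding errors and on the treatment of updates generated during a transmission.

The usual way to compute the average AoI is to measure the area under the age curve, as in \cite{Kaul2012}. The authors of \cite{Costa2016} applied it to an exponential server whose buffer keeps only the newest update. For general serving times, \cite{Inoue2019} obtained the AoI distribution of this queue from those of the delay and the peak AoI, and \cite{Kesidis2021} rederived it by Palm and Markov renewal theory. Packet management with short-packet decoding errors was studied in \cite{Wang2019}.

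The closest work is that of Tang, Yang, Sadeghi, and Zhou \cite{Tang2022}, who introduced the multiuser model considered here. We take their Theorem~1, the average AoI of non-preemptive unicast, as their main theorem. It contains non-preemptive broadcast as a special case, and both of their rules for choosing a scheme are deduced from it. Its proof, the only one that we know of, starts from
\begin{align}\label{eq:area}
\Delta_n=\frac{\E[Y^2]}{2\E[Y]}+\E[T],
\end{align}
where $Y$ is the time between successful receptions and $T$ is the delay of a received update. It computes the mean buffer wait and two moments each of the idle time, the number of attempts, and the random sum $Y$. Theorems~2 and~3 of \cite{Tang2022} treat two preemptive strategies in the same way. However, \eqref{eq:area} requires each delay to be uncorrelated with the next interval $Y$.

Another line of work replaces an age by a passage time. Such equivalences appear for the age of broadcast in \cite{Rao2022}, for worst-case data age in \cite{Gunzel2023}, and for gossip networks in \cite{Maranzatto2024}. The form that we use, Lemma~\ref{Lem:refresh}, was given with the same short argument by Dadlani \emph{et al.} \cite[eq.~(12)]{Dadlani2026}, who evaluated it by matrix methods for parallel exponential servers. We claim no novelty for that identity. Our observation is that in the downlink model the passage time can be evaluated by counting. This has three consequences:
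\begin{itemize}
\item We prove \cite[Theorem~1]{Tang2022} for every update rate, number of UEs, choice of serving times, and block error rate below one. The proof is one application of Wald's identity and two elementary integrals. It involves neither $T$ nor $Y$, so neither their moments nor their correlation need be examined.
\item We derive the exact average AoI of both preemptive strategies, in the same generality and with cyclic service order. Theorems~2 and~3 of \cite{Tang2022} are not exact as printed, as we show with two identical UEs. Our expressions replace them.
\item For identical UEs without decoding errors, we recover the selection threshold of \cite[Theorem~4]{Tang2022}, and prove that it exists and is unique.
\end{itemize}

Section~\ref{Sec:System} gives the model and the passage-time identity. Section~\ref{Sec:Analysis} states the AoI expressions, and Section~\ref{Sec:Select} applies them to scheme selection. Section~\ref{Sec:Num} works out the two-UE example, and Section~\ref{Sec:Concl} concludes. The proof of the main theorem consists of Lemma~\ref{Lem:refresh} and Appendix~\ref{App:A} alone.

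\section{System Model}\label{Sec:System}

\subsection{System Description}

We use the model of \cite{Tang2022}. Updates intended for $U_1,\ldots,U_N$ arrive at the BS, i.e., are generated, as a Poisson process of rate $\lambda>0$. Under broadcast, an update is sent to all UEs in one packet of duration $M$. Under unicast, it is sent in separate packets. The packet for $U_k$ occupies the BS for $M_k'=M_k+M_{\mathrm{L}}>0$, where $M_k$ is its blocklength and $M_{\mathrm{L}}$ is a processing overhead. We write
\begin{align}
\MT=\sum_{k=1}^N M_k',\qquad q=e^{-\lambda\MT}.
\end{align}
UE $U_n$ fails to decode a completed packet with probability $\epsilon_n\in[0,1)$, independently of the arrivals and of other packets. The dependence of $\epsilon_n$ on the blocklength and the signal-to-noise ratio plays no role below. Decoding outcomes do not affect the BS.

\subsection{Packet Management Strategies}

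The buffer holds only the newest waiting update. The BS becomes idle when its newest update has been sent once to every UE, and the next arrival then enters service immediately. We keep the names used in \cite{Tang2022} for the three unicast strategies:
\begin{itemize}
\item Non-preemption (DNP): An update that enters service is sent to $U_1,\ldots,U_N$ in an uninterrupted \emph{round}. The buffer is read when the round ends.
\item Preemption in buffer (DPB): The buffer is read after every packet. An update found there enters service, beginning with the next UE.
\item Preemption in serving (DPS): An arrival aborts the current packet and enters service, beginning with the same UE.
\end{itemize}
Under DPB and DPS the order of the UEs is cyclic, and service after an idle period resumes with the next UE in that order. This is the convention behind the calculations in \cite[Appendices~B and~C]{Tang2022}, where every UE is served once between successive completions for $U_n$. Broadcast with non-preemption (BRNP) and with preemption in serving (BRPS) look to each UE like DNP and DPS with $N=1$ and $\MT=M$.

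\subsection{Formulation of AoI}

Let $u_n(t)$ be the generation time of the newest update decoded by $U_n$ up to time $t$. The AoI and its average are
\begin{align}
\Delta_n(t)=t-u_n(t),\qquad \Delta_n=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_n(t)\,\dd t .
\end{align}

Under each strategy, the BS regenerates whenever an update enters service beginning with $U_1$. The regeneration cycles have finite mean: each entry into service is followed by another within mean time $\MT+1/\lambda$, and the latter begins with $U_1$ with probability bounded away from zero. We use the standard fact that a sequence of independent and identically distributed (i.i.d.) cycles of finite mean length has a stationary ergodic version, in which the mean of a nonnegative quantity at time $0$ equals its almost sure time average \cite{Asmussen2003,Thorisson2000}. We work with this version, so $\Delta_n=\E[\Delta_n(0)]$.

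Call an update \emph{fresh} if it is generated after time $0$, and \emph{stale} otherwise. Let $D$ be the first time at which $U_n$ decodes a fresh update.

\begin{Lemma}[see \cite{Dadlani2026}]\label{Lem:refresh}
Under each strategy, $\Delta_n=\E[D]$.
\end{Lemma}
\begin{IEEEproof}
For $x\ge0$, the events $\{D>x\}$ and $\{\Delta_n(x)\ge x\}$ both say that $u_n(x)\le0$. By stationarity, $\Pr(D>x)=\Pr(\Delta_n(0)\ge x)$. Integrate over $x$.
\end{IEEEproof}

We also use Wald's identity: if $X_1,X_2,\ldots\ge0$ have mean $b$ and each $X_i$ is independent of the event $\{G\ge i\}$, then $\E[X_1+\cdots+X_G]=b\,\E[G]$.

\section{Closed-form Analysis of Average AoI}\label{Sec:Analysis}

We now evaluate $\E[D]$ for each strategy, starting with the main theorem.

\begin{Theorem}[{\cite[Theorem~1]{Tang2022}}]\label{Thm:DNP}
Under DNP, the average AoI of $U_n$ is
\begin{align}\label{eq:DNP}
\Delta_{\mathrm{DNP},n}={}&\frac{1+\epsilon_n}{2(1-\epsilon_n)}\left(\MT+\frac q\lambda\right)+\frac{2q-q^2}{2(\lambda^2\MT+\lambda q)}\notag\\
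&-\sum_{k=n+1}^N M_k'+\left(\frac1\lambda+\MT\right)(1-q).
\end{align}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{App:A}.
\end{IEEEproof}

The proof follows what $U_n$ has to wait for: the next round, then any rounds that are stale or lost, and then its own turn. A stale round and a lost round cost the same mean time, so only their expected number matters.

For DPB and DPS, number the positions in the cyclic order so that $U_n$ is at position $N$. With indices read modulo $N$, put
\begin{align}
m_k=M'_{n+k},\qquad p_k=1-e^{-\lambda m_k},\qquad d_{jk}=m_j+m_{j+1}+\cdots+m_{k-1},
\end{align}
where the last sum is cyclic and $d_{kk}=0$. A \emph{visit} to a position lasts until its packet is completed, including any restarts. A round now consists of visits to positions $1,\ldots,N$ and the idle periods preceding these visits. With the constants in Table~\ref{Tab:const}, define for $1\le k\le N$
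\begin{gather}
T_k=m_k+\sum_{j=1}^N s_{jk}(a_jd_{jk}+w_j),\qquad b_k=\sum_{j=1}^k\left(r_j+\frac{qa_j}{\lambda}\right),\label{eq:Tb}\\
v_k=\frac{\epsilon_n}{1-\epsilon_n}+\frac{b_k+T_N-T_k}{b_N}.\label{eq:v}
\end{gather}

\begin{table}[t]
\centering
\caption{Constants of the Preemptive Strategies}\label{Tab:const}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|c|c}
\hline
 & Meaning & DPB & DPS\\
\hline
$r_k$ & mean length of a visit to $k$ & $m_k$ & $(e^{\lambda m_k}-1)/\lambda$\\
$a_k$ & updates entering service at $k$, per round & $p_{k-1}/(1-q)$ & $\lambda r_k/(1-q)$\\
$w_k$ & their total buffer wait, per round & $p_{k-1}/\lambda-m_{k-1}(1-p_{k-1})$ & $0$\\
$s_{jk}$ & chance that an entry at $j$ is completed at $k$ & $e^{-\lambda d_{jk}}$ & $e^{-\lambda(d_{jk}+m_k)}$\\
\hline
\end{tabular}
\end{table}

Let $S$ be the first time at which a fresh update enters service. A visit that restarts at $S$ is counted from $S$. Let $K$ be the number of updates entering service in $[S,D)$, and let $I$ be the number of idle periods in this interval. One counting lemma covers both strategies.

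\begin{Lemma}\label{Lem:count}
Under DPB and DPS, the constants have the meanings given in Table~\ref{Tab:const}, $T_k$ is the mean age of a packet completed at position $k$, and $b_N$ is the mean length of a round. Position $k$ is visited $v_k$ times on average in $[S,D)$. Moreover, $I$ and $K$ have finite means, and
\begin{align}\label{eq:count}
\E[D]=\E[S]+\sum_{k=1}^N v_kr_k+\frac{\E[I]}{\lambda},\qquad \E[I]=\epsilon_nq\,\E[K].
\end{align}
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{App:B}.
\end{IEEEproof}

It remains to find $\E[S]$ and $\E[K]$. We do this first for DPB.

\begin{Theorem}\label{Thm:DPB}
Under DPB with cyclic service order, the average AoI of $U_n$ is
\begin{align}\label{eq:DPB}
\Delta_{\mathrm{DPB},n}=\sigma+\sum_{k=1}^Nv_km_k+\frac{\epsilon_nq}{\lambda(1-\epsilon_nq)}\left(1-p_N+\sum_{k=1}^Nv_kp_k\right),
\end{align}
where
\begin{align}\label{eq:sigma}
\sigma=\frac1{b_N}\sum_{k=1}^N\left[m_k\left(T_k-\frac{m_k}2\right)+\frac{qa_k}{\lambda}\left(\frac{w_k}{a_k}+\MT+\frac1\lambda\right)\right].
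\end{align}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{App:C}.
\end{IEEEproof}

Although \eqref{eq:DPB} differs from \cite[Theorem~2]{Tang2022}, the zero-waiting limits in \cite[Corollary~1]{Tang2022} remain valid.

\begin{Corollary}\label{Cor:zero}
As $\lambda\to\infty$,
\begin{align}
\Delta_{\mathrm{DNP},n}\to\frac{(1+\epsilon_n)\MT}{2(1-\epsilon_n)}+\sum_{k=1}^nM_k',\qquad
\Delta_{\mathrm{DPB},n}\to\frac{(1+\epsilon_n)\MT}{2(1-\epsilon_n)}+M_n'.
\end{align}
\end{Corollary}
\begin{IEEEproof}
The first limit is immediate from \eqref{eq:DNP}. In \eqref{eq:DPB}, we have $q\to0$, $T_k\to m_k$, and $b_k\to\sum_{j\le k}m_j$. The second limit then follows from $\sum_km_k^2/2+\sum_{j<k}m_jm_k=\MT^2/2$.
\end{IEEEproof}

Under DPS every arrival enters service, which makes the answer shorter.

\begin{Theorem}\label{Thm:DPS}
Under DPS with cyclic service order, the average AoI of $U_n$ is
\begin{align}\label{eq:DPS}
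\Delta_{\mathrm{DPS},n}=\frac1{1-\epsilon_nq}\left(\frac1\lambda+\sum_{k=1}^Nv_kr_k\right).
\end{align}
In particular, if all serving times equal $m$, then
\begin{align}\label{eq:DPSh}
\Delta_{\mathrm{DPS},n}=\frac1{\lambda(1-\epsilon_nq)}\left[1+\left(e^{\lambda m}-1\right)\left(\frac{N+1}2+\frac{N\epsilon_n}{1-\epsilon_n}\right)\right].
\end{align}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{App:D}.
\end{IEEEproof}

Both broadcast expressions in \cite[Corollary~2]{Tang2022} follow.

\begin{Corollary}\label{Cor:br}
The average AoI under BRNP is \eqref{eq:DNP} with $\MT=M$ and the sum omitted. Under BRPS it is $e^{\lambda M}/(\lambda(1-\epsilon_n))$.
\end{Corollary}
\begin{IEEEproof}
Take $N=1$ in \eqref{eq:DNP} and \eqref{eq:DPSh}. The bracket in \eqref{eq:DPSh} becomes $e^{\lambda M}(1-\epsilon_nq)/(1-\epsilon_n)$.
\end{IEEEproof}

\section{Transmission Scheme Selection}\label{Sec:Select}

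We next apply Theorem~\ref{Thm:DNP} to the remote control system of \cite{Tang2022}. There, all UEs have the same blocklength $M_h$, both schemes use the same coding rate, and decoding errors are neglected. Let $\rho=M_h/(M_h+M_{\mathrm{L}})$. Let $\alpha$ be the number of bits in the broadcast packet divided by the total number in the $N$ unicast packets. Then $M=\alpha\rho\MT$. The schemes are compared by their AoI averaged over the UEs.

\begin{Theorem}[{cf.\ \cite[Theorem~4]{Tang2022}}]\label{Thm:thr}
In the remote control system with all $\epsilon_n=0$, put
\begin{align}
H(\omega)=1+\left(\frac32-e^{-\omega}\right)\omega+\frac12\left(\frac{2e^{-\omega}-e^{-2\omega}}{\omega+e^{-\omega}}-e^{-\omega}\right).
\end{align}
The equation
\begin{align}\label{eq:thr}
H(\lambda\alpha_{\mathrm{th}}\rho\MT)=H(\lambda\MT)-\frac{N-1}{2N}\lambda\MT
\end{align}
has exactly one solution $\alpha_{\mathrm{th}}>0$. BRNP has a lower average AoI than DNP if $\alpha<\alpha_{\mathrm{th}}$, the same if $\alpha=\alpha_{\mathrm{th}}$, and a higher one if $\alpha>\alpha_{\mathrm{th}}$.
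\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{App:E}.
\end{IEEEproof}

Equation \eqref{eq:thr} is a rearrangement of \cite[eq.~(15)]{Tang2022}. Its solution may exceed one, in which case broadcast is better for every $\alpha\le1$. We do not revisit the approximations for the dynamic system in \cite{Tang2022}. They use only the non-preemptive limit in Corollary~\ref{Cor:zero}, so our corrections do not affect them.

\section{Numerical Results}\label{Sec:Num}

We compare Theorems~\ref{Thm:DPB} and~\ref{Thm:DPS} with their counterparts in \cite{Tang2022} on an example that can be checked by hand. Take $N=2$, $\lambda=1$, $\epsilon_n=0$, and $M_1'=M_2'=m=\ln2$. Then $p_k=1/2$, $q=1/4$, and $v_k=k/2$.

For DPB, $a_k=2/3$, $w_k=(1-m)/2$, $T_k=3/4+7m/12$, and $b_2=2m+1/3$. Hence
\begin{align}
\Delta_{\mathrm{DPB},n}=\frac{19m+11}{12}+\frac{m+5}{36m+6}\approx2.198,
\end{align}
whereas \cite[eq.~(9)]{Tang2022} gives $\frac{19m+11}{12}+\frac5{36m+6}\approx2.176$. For DPS, \eqref{eq:DPSh} gives exactly $5/2$, whereas \cite[eq.~(12)]{Tang2022} gives
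\begin{align}
\frac43+\frac{4m}3+\frac3{16}\left(\frac{56}9-\frac{22m}3\right)=\frac52-\frac m{24}\approx2.471 .
\end{align}

Both gaps can be confirmed without Lemma~\ref{Lem:refresh}. If $Y$ is the interval following a reception with delay $T$, the area under the age curve over that interval is $TY+Y^2/2$. Thus \eqref{eq:area} omits $\mathrm{Cov}(T,Y)/\E[Y]$. Under either strategy, an update received by $U_n$ was sent to $U_n$ first with probability $a_2s_{22}=2/3$, and second with probability $1/3$. Given this order, $T$ and $Y$ are independent. Being second raises the mean of $T$ by $m$. It also raises the probability of an idle period during $Y$, from $1/4$ to $1/2$ under DPB and from $1/2$ to $1$ under DPS, while the mean busy time is unchanged.

The covariances are therefore $m/18$ and $m/9$. Dividing by $\E[Y]=2m+1/3$ and $\E[Y]=8/3$, respectively, gives $m/(36m+6)$ and $m/24$. These are exactly the two gaps above, each about one percent of the average AoI.

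\section{Conclusion}\label{Sec:Concl}

By counting the rounds that pass before a UE decodes a fresh update, we proved the non-preemptive AoI formula of \cite{Tang2022} in full from first moments. Counting visits and idle periods gave exact expressions for the two preemptive strategies with cyclic service order. The earlier expressions for these strategies overlook the dependence between successive rounds. The broadcast formulas, the zero-waiting limits, and the threshold for identical error-free UEs are unchanged.

\appendices

\section{Proof of Theorem~\ref{Thm:DNP}}\label{App:A}

A round starts with an empty buffer and lasts $\MT$. With probability $q$ it contains no arrival and is followed by an idle period of mean $1/\lambda$. The gaps between round starts are thus i.i.d.\ with mean $b=\MT+q/\lambda$.

Let $C$ be the first round start after time $0$. Let $G$ be the number of rounds wasted from $C$ on, before the round in which $U_n$ first decodes a fresh update. Only the round starting at $C$ can be stale, since later rounds carry updates generated after $C$. The fresh rounds lost before the first success number $\epsilon_n/(1-\epsilon_n)$ on average. Whether a round counts towards $G$ is decided by the history at its start and by its decoding outcome, both independent of the gap to the next start. Lemma~\ref{Lem:refresh} and Wald's identity give
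\begin{align}\label{eq:wald}
\Delta_{\mathrm{DNP},n}=\E[C]+b\left(\Pr(\text{the round at $C$ is stale})+\frac{\epsilon_n}{1-\epsilon_n}\right)+\sum_{k=1}^nM_k'.
\end{align}

At time $0$ the BS is idle with probability $q/(\lambda b)$. In that case $C$ has mean $1/\lambda$ and its round is fresh. Otherwise a round is in progress, and its remaining time $x$ has density $1/b$ on $(0,\MT)$. The round has fixed length, so its arrivals are still Poisson given $x$. Then $C$ has mean $x+q/\lambda$. The round at $C$ is stale exactly when the current round contains an arrival but its last $x$ time units do not, which has probability $e^{-\lambda x}-q$. Therefore
\begin{align}
\E[C]&=\frac1b\left[\frac q{\lambda^2}+\int_0^{\MT}\left(x+\frac q\lambda\right)\dd x\right]=\frac b2+\frac{2q-q^2}{2\lambda^2b},\\
b\Pr(\text{stale})&=\int_0^{\MT}\left(e^{-\lambda x}-q\right)\dd x=\left(\frac1\lambda+\MT\right)(1-q)-\MT .
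\end{align}
With these two values, \eqref{eq:wald} is \eqref{eq:DNP}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{Lem:count}}\label{App:B}

Say that an update \emph{survives} if nothing arrives during the $\MT$ time units after it enters service. This has probability $q$, independently of the past. The BS idles before position $k$ exactly when an update that entered at $k$ survives. Below, ``per round'' refers to a long-run average.

We first verify the constants. Under DPB a visit to $k$ lasts $m_k$. Under DPS an attempt lasts $p_k/\lambda$ on average and is restarted with probability $p_k$. Hence $r_k=p_k/(\lambda(1-p_k))$, and a visit contains $p_k/(1-p_k)=\lambda r_k$ restarts on average. An update enters at $k$ either after an idle period, or from the buffer (DPB), or by a restart (DPS). Thus
\begin{align}
a_k=qa_k+p_{k-1}\quad\text{(DPB)},\qquad a_k=qa_k+\lambda r_k\quad\text{(DPS)}.
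\end{align}
Under DPB, looking back from the end of packet $k-1$ to the last arrival during it gives $w_k=\int_0^{m_{k-1}}x\lambda e^{-\lambda x}\dd x$. Under DPS no update waits. These are the values in Table~\ref{Tab:const}.

An update entering at $j$ is completed at $k$ exactly when nothing arrives in the next $d_{jk}$ (DPB) or $d_{jk}+m_k$ (DPS) time units. This has probability $s_{jk}$, independently of its buffer wait. Its age is then that wait plus $d_{jk}+m_k$. One packet per round is completed at $k$, so its mean age is $T_k$. The idle time before position $j$ is $qa_j/\lambda$ per round, so $b_k$ is the mean time from the start of a round to the completion at $k$.

We next count visits. Let $J\in\{1,\ldots,N\}$ be the position at which the first fresh update enters service. It is also the position of the first completed fresh packet. Let $g_{i,k}$ be the generation time of the update completed at position $k$ in round $i$. These times are nondecreasing in the order of transmission. Hence $J\le k$ exactly when $0$ lies in one of the disjoint intervals $[g_{i-1,N},g_{i,k})$. There is one such interval per round, and its mean length is $b_k+T_N-T_k$. Therefore
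\begin{align}
\Pr(J\le k)=\frac{b_k+T_N-T_k}{b_N}.
\end{align}
In $[S,D)$, position $k$ is visited once if $J\le k$, and once more for each fresh packet that $U_n$ fails to decode. The mean number of visits is thus $v_k$. The sequence of visits depends only on $J$ and the decoding outcomes, so the mean busy time in $[S,D)$ is $\sum_kv_kr_k$.

Finally, we count idle periods. Each visit is preceded by at most one idle period, and has at most one entry into service apart from its restarts. So $I$ and $K$ have finite means. By memorylessness, the mean idle time in $[S,D)$ is $\E[I]/\lambda$, which gives the first identity in \eqref{eq:count}. An update entering service in $[S,D)$ leads to an idle period before $D$ exactly when it survives and its packet for $U_n$ is lost. Given the history at its entry, this has probability $\epsilon_nq$. Summing over the entries gives the second identity.\hfill$\blacksquare$

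\section{Proof of Theorem~\ref{Thm:DPB}}\label{App:C}

After the entry at $S$, there is one entry into service for each idle period. There is also one for each packet in $[S,D)$ that contains an arrival, except the final packet, which is at position $N$. Hence
\begin{align}
\E[K]=1+\E[I]+\sum_{k=1}^Nv_kp_k-p_N .
\end{align}
Together with $\E[I]=\epsilon_nq\,\E[K]$, this shows that $\E[I]/\lambda$ is the last term of \eqref{eq:DPB}.

It remains to show that $\E[S]=\sigma$. The proof of Lemma~\ref{Lem:refresh}, with entry into service in place of decoding, shows that $\E[S]$ is the time-average age of the update that last entered service. The packet at position $k$ fills a fraction $m_k/b_N$ of the time, during which this age averages $T_k-m_k/2$. Idle periods before position $k$ fill a fraction $qa_k/(\lambda b_N)$. During them, the age is the sum of the buffer wait, the serving time $\MT$, and the elapsed idle time. The wait is independent of later arrivals and has mean $w_k/a_k$. The elapsed part of an exponential idle period has mean $1/\lambda$. Summing over $k$ gives \eqref{eq:sigma}, and Lemmas~\ref{Lem:refresh} and~\ref{Lem:count} give \eqref{eq:DPB}.\hfill$\blacksquare$

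\section{Proof of Theorem~\ref{Thm:DPS}}\label{App:D}

Every arrival enters service at once. Thus $\E[S]=1/\lambda$, and $K$ is the number of arrivals in $(0,D)$. Since $D$ is a stopping time for the history of arrivals and decoding outcomes, optional stopping gives $\E[K]=\lambda\E[D]$. By \eqref{eq:count}, $\E[D]$ is finite and
\begin{align}
\E[D]=\frac1\lambda+\sum_{k=1}^Nv_kr_k+\epsilon_nq\,\E[D].
\end{align}
By Lemma~\ref{Lem:refresh}, this is \eqref{eq:DPS}. With equal serving times, $T_k=T_N$ and $b_k/b_N=k/N$, which gives \eqref{eq:DPSh}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{Thm:thr}}\label{App:E}

By Theorem~\ref{Thm:DNP} and Corollary~\ref{Cor:br}, $\lambda$ times the average AoI equals $H(\lambda\alpha\rho\MT)$ under BRNP, and equals the right side of \eqref{eq:thr} under DNP. For $\omega\ge0$,
\begin{align}
H(\omega)&=(1+\omega)(1-e^{-\omega})+\frac{\omega^2/2+(1+\omega)e^{-\omega}}{\omega+e^{-\omega}},\\
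H'(\omega)&=1+\omega e^{-\omega}+\frac{(1-e^{-\omega})(\omega^2/2-e^{-\omega})}{(\omega+e^{-\omega})^2}\ge\frac34,
\end{align}
because $\omega+e^{-\omega}\ge1$ and $e^{-\omega}(1-e^{-\omega})\le1/4$. So $H$ is continuous, strictly increasing, and unbounded. The right side of \eqref{eq:thr} is at least $H(0)+\lambda\MT/4>H(0)$. Hence \eqref{eq:thr} has a unique positive solution, and the comparison follows from the monotonicity of $H$.\hfill$\blacksquare$

\end{document}
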